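# The Exact Error of Locally Private Succinct Histograms

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the optimal error of succinct histograms (heavy hitters) in the local model of differential privacy, including its leading constant. Suppose $n$ users hold items from a universe of size $d\ge n$, and the privacy parameter $\epsilon$ is bounded. Put $\sigma=1/(\sqrt n\sinh(\epsilon/2))$ and $k=\lceil 1/\sigma\rceil$. For failure probabilities $\beta$ down to an inverse polynomial in $d$, the best error of a non-interactive protocol that lists at most $k$ items is
$$(1+o(1))\,\sigma\Big(\sqrt{2\ln(d/k)}+\sqrt{2\ln(k/\beta)}\Big).$$
Earlier work (Bassily and Smith, 2015; Bun, Nelson and Stemmer, 2018) determined this error only up to unspecified constant factors.

When $\ln(n/\beta)=o(\ln d)$, the optimum is $(1+o(1))\sigma\sqrt{2\ln d}$. We attain it with server time $\tilde O(n)$ and user time $\tilde O(1)$, and we show that fully interactive protocols cannot improve the constant.

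## 1 Introduction

A browser vendor would like to know which home pages are popular, without learning the home page of any one user. In the *local model*, each user perturbs her own data and the vendor sees only the perturbed reports. This is expensive: the error decays as $1/\sqrt n$, so a factor of two in the error costs a factor of four in the number of users. How many users are really needed, and can a fast protocol make do with that number?

**Definition 1.1.** A randomizer $Q$ is *$\epsilon$-LDP* if $Q(z\mid v)\le e^\epsilon Q(z\mid v')$ for all inputs $v,v'$ and outputs $z$.

In a *non-interactive* protocol, each user sends one report, produced by an $\epsilon$-LDP randomizer. In a *fully interactive* protocol, users may speak repeatedly and adaptively. We then require that changing one user's input changes the probability of each transcript by a factor of at most $e^\epsilon$. Messages are discrete. Protocols may use public coins, which include the server's coins, and privacy must hold for every fixing of them.

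User $i\in[n]$ holds $v_i\in[d]$, and $f(v)=\#\{i:v_i=v\}/n$. Define
$$\kappa=\sinh^2(\epsilon/2)=\frac{(e^\epsilon-1)^2}{4e^\epsilon},\qquad \sigma=\frac1{\sqrt{n\kappa}},\qquad k=\lceil1/\sigma\rceil .$$
We consider two kinds of output.

- A **frequency oracle** provides an estimate $\hat f(v)$ for every $v\in[d]$.
- A **succinct histogram** lists at most $k$ items with estimates, and sets $\hat f(v)=0$ for all other items.

A protocol has *error $(\eta,\beta)$* if, on every data set, $\max_v|\hat f(v)-f(v)|\le\eta$ with probability at least $1-\beta$. The length $k$ accommodates the customary $O(1/\eta)$ items, since the optimal $\eta$ is much larger than $\sigma$.

Bassily and Smith [3] gave a protocol running in time $\mathrm{poly}(n,\log d)$ with error $O(\epsilon^{-1}\ln^{3/2}(1/\beta)\sqrt{\ln d/n})$. They also proved a lower bound of $\Omega(\epsilon^{-1}\sqrt{\ln d/n})$. Bassily, Nissim, Stemmer and Thakurta [2] reduced the server time to $\tilde O(n)$. Bun, Nelson and Stemmer [5] obtained the optimal order $\Theta(\epsilon^{-1}\sqrt{\ln(d/\beta)/n})$ with that running time. All of these upper and lower bounds lose constant factors.

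### 1.1 Our Results

Fix any constant $\epsilon_0$ and assume $\epsilon\le\epsilon_0$ throughout. Asymptotic statements refer to the following **standard regime**:
$$n\to\infty,\qquad d\ge n,\qquad \ln d=o(\epsilon^2n),\qquad d^{-c_0}\le\beta\le\tfrac12,$$
where $c_0=\frac13(\cosh(\epsilon_0/2)-1)^{-2}$. For $\epsilon_0=1$ we have $c_0>20$. The condition $\ln d=o(\epsilon^2 n)$ says that vanishing error is possible. Put
$$A=\sqrt{2\ln(d/k)},\qquad B=\sqrt{2\ln(k/\beta)},\qquad \eta^\star=\sigma(A+B).$$

**The exact error.** Our first result closes the gap between the upper and lower bounds.

**Theorem 1.2.** In the standard regime, the least $\eta$ for which a non-interactive $\epsilon$-LDP succinct histogram protocol has error $(\eta,\beta)$ is $(1+o(1))\eta^\star$.

The term $\sigma A$ is the height that an item must reach to stand out from the noise. The term $\sigma B$ is the margin needed for all heavy items to reach that height at once. For $d=n^a$ and constant $\epsilon,\beta$, the optimum is asymptotic to $\sigma(\sqrt{2a-1}+1)\sqrt{\ln n}$.

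**A near-linear time protocol with the optimal constant.** We write $\tilde O$ to hide a fixed polynomial in $\log(nd/\beta)$.

**Theorem 1.3.** For every $\gamma\in(0,1)$ there is a constant $C_\gamma$ with the following property. If $\beta\le1/2$ and $\ln(nd/\beta)\le\epsilon^2n/C_\gamma$, there is a non-interactive $\epsilon$-LDP succinct histogram protocol with error $(\eta,\beta)$ for
$$\eta=(1+\gamma)\,\sigma\sqrt{2\ln d}+C_\gamma\,\sigma\sqrt{\ln(n/\beta)} .$$
The server runs in time $C_\gamma\tilde O(n)$. Each user runs in time $C_\gamma\tilde O(1)$ and sends $O(\log(2/\gamma))$ bits.

For $d\ge n$ this has the optimal order of [5]. When $\ln(n/\beta)=o(\ln d)$, we can let $\gamma\to0$ slowly and obtain error $(1+o(1))\eta^\star$ in time $\tilde O(n)$. This covers every superpolynomial universe with $\beta=n^{-O(1)}$. Across the whole standard regime, error $(1+\gamma)\eta^\star$ is attainable in time $\mathrm{poly}(n/\beta,\log d)$ for each fixed $\gamma$ (Corollary 3.3).

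**Interaction does not improve the constant on large universes.**

**Theorem 1.4.** In the standard regime, every fully interactive $\epsilon$-LDP succinct histogram protocol with error $(\eta,\beta)$ has $\eta\ge(1-o(1))\sigma A$.

When $\ln(n/\beta)=o(\ln d)$, this matches Theorem 1.3. In the same range, the optimal error of a frequency oracle is asymptotically half that of a succinct histogram (Corollary 4.8).

Our lower bounds concern pure privacy. We leave open the constant for interactive protocols, and the constant attainable in near-linear time, when $\ln(n/\beta)$ is comparable to $\ln d$. We have not optimized $C_\gamma$.

### 1.2 Other Related Work

Exact constants are known for locally private estimation under $\ell_1$ and $\ell_2$ loss (Ye and Barg [19], Pan [16]). Our basic randomizer is a version of the optimized local hashing of Wang, Blocki, Li and Jha [17], and the variance $\sigma^2$ is familiar from that work. The use of linear hashing with dynamic programming for fast aggregation follows Feldman, Nelson, Nguyen and Talwar [10]. Large $\epsilon$, which we do not treat, is studied in [8, 12].

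Isolating an item by hashing and then decoding an error-correcting code is the plan of [3]. Using a fresh hash function at each code position comes from [5]. Our code is a concatenation in the sense of Forney [11], with a Reed–Solomon outer code and an approximately orthogonal inner code. Wu and Wirth [18] reach the optimal order without codes when $\beta$ is inverse polynomial in $n$. Liu and Mahdavifar [15] experiment with polar codes under approximate privacy. Neither paper determines the constant.

Thresholds of the form $A+B$ are classical for support recovery with independent Gaussian noise [7]. The difficulty here is that a protocol can correlate the noise across items. Our way of removing correlation is related to the use of the precision matrix by Hall and Jin [13]. Butucea, Dubois and Saumard [6] study locally private support recovery for a different model, that of sparse mean vectors. Lower bounds for fully interactive protocols appear in [9, 14]. We use the standard product structure of transcripts that underlies such bounds.

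## 2 Building Blocks

From now on, $\gamma>0$ is a sufficiently small constant and $b=e^\epsilon-1=O(\sqrt\kappa)$. In Sections 2 and 3, constants in $O(\cdot)$ depend only on $\epsilon_0$. Limits are taken with $\gamma$ fixed. Arithmetic on reals has unit cost. In the standard regime,
$$k\to\infty,\qquad k=O(\sqrt d),\qquad A^2\ge\ln d-O(1),\qquad A+B=\Theta(\sqrt{\ln d}),\qquad \eta^\star\to0 .$$

### 2.1 Useful Tools

**Bernstein's inequality.** Consider a sum of independent terms, each within $R$ of its mean, with total variance at most $V$. The sum exceeds its mean by $s$ or more with probability at most $\exp(-s^2/(2V+2Rs/3))$. The same bound holds for the lower tail.

**The basic randomizer.** Let $K$ be the least prime that is at least $\max(1/\gamma,e^{\epsilon_0}+1)$. Let $w$ be the integer nearest to $K/(e^\epsilon+1)$. Put $p=w/K$ and $I=\{0,\dots,w-1\}\subset\mathbb Z_K$.

> **Algorithm 1: the randomizer $\mathcal R$.** Input: $y\in\mathbb Z_K$.
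> 1. Draw $\xi\in\mathbb Z_K$ with probability proportional to $e^\epsilon$ on $I$ and to $1$ outside $I$.
> 2. Output $y+\xi$.

Let $p_1=\Pr[\xi\in I]=pe^\epsilon/(1+pb)$. Define the score $\psi(u)=(\mathbf 1[u\in I]-p)/(p_1-p)$.

**Lemma 2.1.** Let $U$ be uniform on $\mathbb Z_K$. Then:

1. $\mathcal R$ is $\epsilon$-LDP.
2. $\mathbb E\psi(\xi)=1$, $\ \mathbb E\psi(U)=0$, and $|\psi|=O(\kappa^{-1/2})$.
3. $\operatorname{Var}\psi(U)\le(1+O(\gamma))/\kappa$ and $\operatorname{Var}\psi(\xi)\le(1+O(\gamma))(1+\kappa)/\kappa$.

*Proof.* Privacy and the two means are immediate. We have $p_1-p=p(1-p)b/(1+pb)$, and $p$ is bounded away from $0$ and $1$. This bounds $|\psi|$. Direct computation gives
$$\operatorname{Var}\psi(U)=\frac{(1+pb)^2}{p(1-p)b^2},\qquad \operatorname{Var}\psi(\xi)=\frac{e^\epsilon}{p(1-p)b^2}.$$
At $p=1/(e^\epsilon+1)$, these equal $1/\kappa$ and $(1+\kappa)/\kappa$. Moving $p$ by at most $1/(2K)$ changes each by a factor of $1+O(\gamma)$. ∎

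**A protocol of optimal order.** We use the following result as a black box.

**Theorem 2.2** (Bun, Nelson and Stemmer [5], Theorem 3.13 and Table 1 of the arXiv version). Let $\epsilon,\beta\le1$ and $n\le F$. There is a non-interactive public-coin $\epsilon$-LDP protocol for the universe $[F]$ that outputs a list of items with estimated counts. With probability at least $1-\beta$, all counts are accurate to within $O(\epsilon^{-1}\sqrt{n\ln(F/\beta)})$, where unlisted items have estimate zero. The server runs in time $\tilde O(n)$. Each user runs in time $\tilde O(1)$ and sends $O(1)$ bits.

**Reed–Solomon codes.** For $M=M_0+6t\le q$, the Reed–Solomon code of dimension $M_0$ and length $M$ over $\mathbb F_q$ corrects $3t$ errors in time $\mathrm{poly}(M,\log q)$.

### 2.2 A Frequency Oracle and an Exhaustive Protocol

We first prove the upper bound in Theorem 1.2, using time $\tilde O(nd)$.

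> **Algorithm 2: the exhaustive protocol.** Public coins: independent, uniformly random functions $h_i:[d]\to\mathbb Z_K$.
> 1. User $i$ sends $z_i=\mathcal R(h_i(v_i))$.
> 2. The server computes $\hat f(v)=\frac1n\sum_i\psi(z_i-h_i(v))$ for every $v$.
> 3. The server lists the $k$ items with the largest estimates.

**Theorem 2.3.** Algorithm 2 is $\epsilon$-LDP. In the standard regime it has error $((1+O(\gamma))\eta^\star,\beta)$.

*Proof.* Privacy follows from Lemma 2.1.

The variable $z_i-h_i(v)$ equals $\xi_i$ if $v=v_i$, and is uniform otherwise. These $nd$ variables are mutually independent. Hence the estimates $\hat f(v)$ are unbiased and independent, with variance at most $(1+O(\gamma))\sigma^2(1+\kappa f(v))$. Each summand of $\hat f(v)$ has size $O(1/(n\sqrt\kappa))=O(\sigma^2)$.

Let $s_v=\sigma$ if $f(v)\le\gamma$, and $s_v=\sigma\sqrt{1+\kappa}=\sigma\cosh(\epsilon/2)$ otherwise. By Bernstein's inequality, there is $\rho=1+O(\gamma)$ such that, for $0\le x\le A+B$ and either sign,
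$$\Pr\big[\pm(\hat f(v)-f(v))\ge\rho s_vx\big]\le e^{-(1+\gamma)x^2/2}.\tag{1}$$
Put $\tau=\rho\sigma A+\gamma\eta^\star$. We show that each of three events fails with probability $o(\beta)$.

*(i) Every estimate is within $\rho\eta^\star$ of the truth.* For items with $f(v)\le\gamma$, use (1) with $x=A+B\ge\sqrt{2\ln(d/\beta)}$. The total failure probability is at most $2d(\beta/d)^{1+\gamma}=o(\beta)$.

For the at most $1/\gamma$ other items, use $x=(A+B)/\cosh(\epsilon/2)$. The choice of $c_0$ gives
$$(\cosh(\epsilon/2)-1)^2\cdot2\ln(1/\beta)\le\tfrac23\ln d\le A^2 .$$
Since also $B\ge\sqrt{2\ln(1/\beta)}$, we get $x\ge\sqrt{2\ln(1/\beta)}$. As $x\to\infty$, the bound in (1) is $o(\beta)$.

*(ii) At most $k$ items have $\hat f(v)\ge\tau$.* Only $o(k)$ items have $f(v)>\gamma\eta^\star$. By (1), each remaining item reaches $\tau$ independently with probability at most $(k/d)^{1+\gamma}$. The probability that at least $k/2$ of them do so is at most $(2e(k/d)^\gamma)^{k/2}=d^{-\omega(1)}$.

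*(iii) Every item with $f(v)\ge\tau+\rho\sigma B$ has $\hat f(v)\ge\tau$.* There are at most $k$ such items. For those with $f(v)\le\gamma$, use (1) with $x=B$, for a total of $k(\beta/k)^{1+\gamma}=o(\beta)$. For the others, the conclusion follows from (i), since $\eta^\star\to0$.

When all three events hold, the listed estimates are accurate and every unlisted item has frequency below $\tau+\rho\sigma B=(1+O(\gamma))\eta^\star$. ∎

## 3 Efficient Construction with the Optimal Constant

We give each item a random *fingerprint* of $O(\log(n/\beta))$ bits. Because fingerprints are short, a $\gamma$ fraction of the users suffices to find the frequent ones by Theorem 2.2. The constant lost there affects only the second term of Theorem 1.3. The remaining users tell the server which item lies behind each fingerprint. This second task accounts for the leading term, so we solve it first.

### 3.1 The Known-Fingerprint Problem

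Let $g:[d]\to[F]$ be public. We are promised that $g$ is injective on the set of items held by users. The server is handed $g(v)$ for a frequent item $v$, and must recover $v$.

Let $C_0$ be a large constant depending only on $\epsilon_0$. Let $C_1$ be a large constant depending also on $\gamma$. Put $\Gamma=\ln d+C_1\ln(n/\beta)$, and let $q$ be the least power of two that is at least $\Gamma$. Define
$$t=\Big\lceil\frac{\gamma\Gamma}{\ln q}\Big\rceil,\qquad M=\Big\lceil\frac{\Gamma}{\ln q}\Big\rceil+6t,\qquad \tau=(1+C_0\gamma)\,\sigma\sqrt{2M\ln q},\qquad\eta_0=(1+2\gamma)\tau .$$
For large $C_1$ we have
$$M\le q,\qquad M\ln q\le(1+7\gamma)\Gamma,\qquad M\le2t/\gamma .$$
The hypothesis of Theorem 1.3, with $C_\gamma$ large, ensures that $\tau\le\gamma$.

Let $c:[d]\to\mathbb F_q^M$ be the Reed–Solomon encoding of dimension $\lceil\Gamma/\ln q\rceil$. It corrects $3t$ errors. Let $r$ be the least integer with $K^r\ge q^2/(\gamma\tau)$. We call the elements of $\mathbb Z_K^r$ *buckets*.

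> **Algorithm 3: recovery from a fingerprint.**
>
> Public coins, all independent:
> - for each $j\in[M]$, a pairwise independent hash function $H_j:[F]\times\mathbb F_q\to\mathbb Z_K^r$;
> - for each user, a uniform vector $u_i\in\mathbb Z_K^r$;
> - for each user, a position $j_i$, which is $0$ with probability $\gamma$ and otherwise uniform in $[M]$.
>
> 1. Each user with $j_i=j\ne0$ sends $z_i=\mathcal R\big(\langle u_i,\,H_j(g(v_i),c_j(v_i))\rangle\big)$.
> 2. For each $j\in[M]$ and each bucket $x$, the server computes $S_j(x)=\frac{M}{(1-\gamma)n}\sum_{i:j_i=j}\psi(z_i-\langle u_i,x\rangle)$.
> 3. Given a fingerprint $y$, the server picks $\hat c_j\in\arg\max_{a\in\mathbb F_q}S_j(H_j(y,a))$ for each $j$. It then decodes $(\hat c_1,\dots,\hat c_M)$.

Users with $j_i=0$ are reserved for Section 3.2.

**Lemma 3.1.** Under the promise, let $f(v)\ge\eta_0$. Given $g(v)$, Algorithm 3 returns $v$ with probability at least $1-\beta/(4n)$.

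*Proof.* Let $\phi_j(x)$ be the fraction of all $n$ users $i$ with $H_j(g(v_i),c_j(v_i))=x$. Call a symbol $a\ne c_j(v)$ *wrong* at position $j$. Call $j$ *crowded* if $\phi_j(H_j(g(v),a))>\gamma\tau$ for some wrong symbol $a$.

*Crowded positions.* By the promise, no user has $(g(v_i),c_j(v_i))=(g(v),a)$ for a wrong $a$. Hence $\mathbb E\,\phi_j(H_j(g(v),a))=K^{-r}$. By Markov's inequality and a union bound, $j$ is crowded with probability at most $q/(K^r\gamma\tau)\le1/q$. These events are independent across $j$. So the probability of $t$ or more crowded positions is at most $2^Mq^{-t}$.

*A tail bound.* Now fix all the $H_j$. Take a set $T$ of $t$ positions and buckets $(x_j)_{j\in T}$. Let $\bar S$ and $\bar\phi$ be the averages over $j\in T$ of $S_j(x_j)$ and $\phi_j(x_j)$. With $\rho=(1-\gamma)t/M$,
$$\bar S=\frac1{\rho n}\sum_{i=1}^n\mathbf 1[j_i\in T]\;\psi(z_i-\langle u_i,x_{j_i}\rangle).$$
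The summands are independent. Given $j_i=j$, the argument of $\psi$ equals $\xi_i$ if user $i$ hashes to $x_j$. Otherwise it is uniform, because $K$ is prime. Lemma 2.1 therefore gives
$$\mathbb E\bar S=\bar\phi,\qquad \operatorname{Var}\bar S\le\big(1+O(\gamma+\bar\phi)\big)\sigma^2/\rho ,$$
and each summand contributes $O(\sigma^2/\rho)$ in absolute value. By Bernstein's inequality, for $0\le s\le\gamma$ and either sign,
$$\Pr[\pm(\bar S-\bar\phi)\ge s]\le\exp\Big(-\frac{t\,s^2}{2M\sigma^2(1+O(\gamma+\bar\phi))}\Big).\tag2$$

*High scores for wrong symbols.* Suppose that $t$ uncrowded positions each have a wrong symbol with score at least $(1+\gamma)\tau$. For the corresponding buckets, $\bar\phi\le\gamma\tau$ and $\bar S-\bar\phi\ge\tau$. If $C_0$ is large, (2) bounds the probability of this by $q^{-(1+\gamma)t}$ for each choice of positions and symbols. There are at most $2^Mq^t$ choices, so the total is at most $2^Mq^{-\gamma t}$.

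*Low scores for correct symbols.* Suppose that the correct symbol has score at most $(1+\gamma)\tau$ at $t$ positions. For these buckets, $\bar\phi\ge f(v)\ge(1+2\gamma)\tau$, so $\bar\phi-\bar S\ge\gamma\tau$. Apply (2) with $\bar\phi\le1$ and take a union bound over $T$. The probability is at most $2^Mq^{-c'\gamma^2t}$, where $c'\in(0,1]$ depends only on $\epsilon_0$.

If none of these three events occurs, then $\hat c_j=c_j(v)$ at all but fewer than $3t$ positions, and decoding succeeds. Since $M\le2t/\gamma$, we have $2^M\le q^{c'\gamma^2t/2}$ for large $C_1$. The failure probability is therefore at most
$$3q^{-c'\gamma^2t/2}\le3e^{-c'\gamma^3\Gamma/2}\le\beta/(4n),$$
again for large $C_1$. ∎

### 3.2 The General Problem

Let $F$ be the least power of two that is at least $4n^2/\beta$. Put $\alpha=C_2\gamma^{-1}\sigma\sqrt{\ln(n/\beta)}$, where $C_2$ is a large constant.

> **Algorithm 4: the full protocol.** Public coins: a pairwise independent $g:[d]\to[F]$, and the coins of the two subprotocols.
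> 1. Users with $j_i=0$ run the protocol of Theorem 2.2 on the inputs $g(v_i)$, with parameters $\min(\epsilon,1)$ and $\beta/4$. Let $\tilde f(y)$ be the estimated count of $y$, divided by $\gamma n$.
> 2. All other users report as in Algorithm 3.
> 3. Call $y$ a *candidate* if $\tilde f(y)\ge\eta_0+\alpha$. If there are more than $k$ candidates, output the empty list.
> 4. Otherwise, decode each candidate $y$ by Algorithm 3. If this yields an item, list it with estimate $\tilde f(y)$.

For every fixing of the public coins, each user sends a single $\epsilon$-LDP report. So Algorithm 4 is $\epsilon$-LDP.

**Theorem 3.2 (Error of the full protocol).** With probability at least $1-\beta$, every listed estimate is accurate to within $\alpha$, and every item with $f(v)\ge\eta_0+2\alpha$ is listed.

*Proof.* The map $g$ is injective on the users' items except with probability $\binom n2/F\le\beta/8$. Condition on such a $g$.

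At most $n$ fingerprints occur in the data. By Hoeffding's inequality, except with probability $\beta/4$, each has a count among the users with $j_i=0$ that is within $\sqrt{n\ln(8n/\beta)/2}$ of its expectation. Combine this with Theorem 2.2. Except with probability $\beta/2$ in total, every $\tilde f(y)$ is within $\alpha$ of the frequency of $y$ in the whole data set.

By Lemma 3.1, except with probability $\beta/4$, all items with $f(v)\ge\eta_0$ are decodable from their fingerprints.

Suppose all these events hold. Each candidate is then the fingerprint of a unique held item, whose frequency is at least $\eta_0$. So there are at most $1/\eta_0\le k$ candidates, and all are decoded correctly. Every item of frequency at least $\eta_0+2\alpha$ produces a candidate. ∎

*Proof of Theorem 1.3.* The error is at most $\eta_0+2\alpha$, and
$$\eta_0\le(1+O(\gamma))\,\sigma\big(\sqrt{2\ln d}+\sqrt{2C_1\ln(n/\beta)}\big).$$
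Rescaling $\gamma$ gives the stated bound.

A user evaluates two hash functions, one code symbol and one inner product, and sends $\lceil\log_2K\rceil$ bits. Alternatively, she runs the user side of Theorem 2.2.

The server builds each table $S_j$ by dynamic programming. For $0\le l\le r$, let $N_l(x_1,\dots,x_l;a_{l+1},\dots,a_r;e)$ count the users at position $j$ such that
$$(u_{i,l+1},\dots,u_{i,r})=(a_{l+1},\dots,a_r)\qquad\text{and}\qquad z_i-\sum_{h\le l}u_{i,h}x_h=e .$$
The table $N_0$ is a tally of the reports. Each entry of $N_l$ is a sum of $K$ entries of $N_{l-1}$, one for each value of $a_l$. The table $N_r$ determines $S_j$.

All tables together take $O(n+MrK^{r+2})$ operations, where $K^r\le Kq^2/(\gamma\tau)$ and $1/\tau=O(\sqrt n)$. Each of the at most $k$ candidates then needs $Mq$ lookups and one Reed–Solomon decoding. The total time is $C_\gamma\tilde O(n)$. ∎

**Corollary 3.3.** For each fixed $\gamma>0$, error $((1+\gamma)\eta^\star,\beta)$ is attainable in the standard regime in time $\mathrm{poly}(n/\beta,\log d)$.

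*Proof.* Let $c_\gamma>0$ be small. If $\ln(n/\beta)\le c_\gamma\ln d$, then Theorem 1.3 with parameter $\gamma/2$ gives the bound. Otherwise $d\le(n/\beta)^{1/c_\gamma}$, and Algorithm 2 runs in polynomial time. ∎

## 4 Tight Lower Bounds on the Error

**Our technique.** The hard instances have $m\approx1/\eta$ random items of almost equal frequency, which together account for all users. Privacy bounds the effect of deleting one of these items, on average over the item. This bound holds for each transcript separately, so it survives interaction and gives the term $\sigma A$.

For the term $\sigma B$, we want to show that noise makes some item look lighter by about $\sigma B$. This requires many nearly independent opportunities, whereas the protocol may correlate them. We therefore perturb the frequencies by small Gaussians. Each opportunity can then be adjusted slightly, under cover of the perturbation, until they are nearly orthogonal.

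### 4.1 A Covering Formulation

Say that a protocol *$(\eta,\beta)$-covers* if, on every data set, with probability at least $1-\beta$, its output list $\mathcal L$ contains every item with $f(v)>\eta$. A succinct histogram protocol with error $(\eta,\beta)$ has this property.

We allow lists of any length $L\le d^{1-\Omega(1)}$, and write
$$\Lambda=\ln d,\qquad A_L=\sqrt{2\ln(d/L)}=\Theta(\sqrt\Lambda).$$
In this section, hidden constants may also depend on $\gamma$ and on the constant in the bound on $L$.

Let $V_1,\dots,V_m$ be independent and uniform in $[d]$. For a distribution $\pi$ on $[m]$, *data drawn from $\pi$* means that each user independently draws $j\sim\pi$ and holds $V_j$.

**Lemma 4.1.** In the standard regime, let $m=\Theta(1/(\sigma\sqrt\Lambda))$. Suppose that $\min_j\pi(j)$ is $\Omega(1/m)$ and is at least $(1+\Omega(1))\eta$. On data drawn from $\pi$, a protocol that $(\eta,\beta)$-covers misses some $V_j$ with probability at most $(1+o(1))\beta$.

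*Proof.* By the Chernoff bound, every index is drawn more than $\eta n$ times, except with probability $me^{-\Omega(n/m)}$. We have $n\sigma^2=1/\kappa=\Omega(1)$ and $\sigma\sqrt\Lambda\to0$. Hence $n/m=\Omega(n\sigma\sqrt\Lambda)=\omega(\Lambda)$, and the exceptional probability is $o(\beta)$. ∎

The constant $\kappa$ enters through the following case of the Bhatia–Davis inequality [4].

**Lemma 4.2.** Let $X$ be a positive random variable with $\mathbb EX=1$ and $\max X\le e^\epsilon\min X$. Then $|X-1|\le b$ and $\operatorname{Var}X\le\kappa$.

*Proof.* The first claim holds because $e^{-\epsilon}\le X\le e^\epsilon$. Let $a=\min X$. From $\mathbb E[(e^\epsilon a-X)(X-a)]\ge0$ we get $\operatorname{Var}X\le(e^\epsilon a-1)(1-a)$. The right side is largest at $a=(1+e^{-\epsilon})/2$, where it equals $\kappa$. ∎

### 4.2 Interactive Protocols

**Lemma 4.3.** Let $m>e^\epsilon$. Run any fully interactive $\epsilon$-LDP protocol on data drawn from the uniform distribution on $[m]$. Then
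$$\Pr[V_1,\dots,V_m\in\mathcal L]\le\frac Ld\,e^D,\qquad\text{where } D=\frac{1}{2\sigma^2(m-e^\epsilon)^2}.$$

*Proof.* Fix the public coins. Users have independent private coins, so the probability of a transcript $\omega$ on inputs $v_1,\dots,v_n$ has the form $\prod_ip_i(\omega\mid v_i)$. Consider a transcript that is possible on some input. By privacy, all its factors are positive, and $p_i(\omega\mid v)\le e^\epsilon p_i(\omega\mid v')$ for all $v,v'$.

Fix $V$. Let $P$ be the law of the transcript. Let $P^{-j}$ be its law when users instead draw uniformly from $[m]\setminus\{j\}$. Put
$$X_{ij}=\frac{p_i(\omega\mid V_j)}{\frac1m\sum_lp_i(\omega\mid V_l)},\qquad y_{ij}=\frac{X_{ij}-1}{m-1}.$$
Then $P^{-j}(\omega)/P(\omega)=\prod_i(1-y_{ij})$.

For each $i$, we have $\sum_jy_{ij}=0$. Lemma 4.2, applied to a uniform index $j$, gives
$$|y_{ij}|\le\frac b{m-1}<1,\qquad \frac1m\sum_jy_{ij}^2\le\frac\kappa{(m-1)^2}.$$
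Using $-\ln(1-y)\le y+\frac{y^2}{2(1-|y|)}$, we obtain
$$\frac1m\sum_j\ln\frac{P(\omega)}{P^{-j}(\omega)}\le\frac{n\kappa}{2(m-1)(m-1-b)}\le D .$$
By the AM–GM inequality, $P(\omega)\le e^D\cdot\frac1m\sum_jP^{-j}(\omega)$. Summing over the transcripts whose list contains every $V_j$ gives
$$P[V_1,\dots,V_m\in\mathcal L]\le e^D\cdot\frac1m\sum_jP^{-j}[V_j\in\mathcal L].$$
The law $P^{-j}$ does not depend on $V_j$. So each term of the sum has expectation at most $L/d$. ∎

**Theorem 4.4.** In the standard regime, a fully interactive $\epsilon$-LDP protocol that $(\eta,\beta)$-covers has $\eta\ge(1-o(1))\sigma A_L$.

*Proof.* Suppose that $\eta\le(1-2\gamma)\sigma A_L$ along a subsequence. Take $m=\lceil1/((1-\gamma)\sigma A_L)\rceil$, which tends to infinity. Then $D\le(1+o(1))(1-\gamma)^2\ln(d/L)$. By Lemma 4.3, all the $V_j$ are listed with probability $o(1)$. By Lemma 4.1, this probability is at least $1/2-o(1)$, a contradiction. ∎

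Taking $L=k$ proves Theorem 1.4.

### 4.3 Non-Interactive Protocols

**Theorem 4.5.** In the standard regime, a non-interactive $\epsilon$-LDP protocol that $(\eta,\beta)$-covers has $\eta\ge(1-o(1))\sigma(A_L+B)$.

With $L=k$, this theorem and Theorem 2.3 prove Theorem 1.2. The proof relies on a lemma from linear algebra. We write $e_j$ for the standard basis vectors.

**Lemma 4.6 (Nearly orthogonal directions).** Let $G$ be an $m\times m$ positive semidefinite matrix with $\operatorname{tr}G\le m\sigma^{-2}$, and let $\Lambda$ be large in terms of $\gamma$. There are a set $J\subseteq[m]$ of size $N=\lceil m/\Lambda^{13}\rceil$ and vectors $(a_j)_{j\in J}$ such that, for all $j\in J$:

1. $a_j^\top Ga_j\le G_{jj}\le(1+\gamma)\sigma^{-2}$;
2. $\|a_j-e_j\|_2\le\Lambda^{-4}$;
3. $|a_j^\top Ga_l|\le\sigma^{-2}\Lambda^{-2}$ for all $l\in J\setminus\{j\}$.

*Proof.* Rescale so that $\sigma=1$. Put $\lambda=\Lambda^8$ and $a_j=\lambda(G+\lambda I)^{-1}e_j$. Then $a_j^\top Ga_l=R_{jl}$, where $R=\lambda^2G(G+\lambda I)^{-2}$. For every $s\ge0$,
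$$\frac{\lambda^2s}{(s+\lambda)^2}\le\min\Big(s,\frac\lambda4\Big),\qquad\frac{s^2}{(s+\lambda)^2}\le\frac s{4\lambda}.$$
Applying these inequalities to the eigenvalues of $G$ gives
$$R\preceq G,\qquad R\preceq\tfrac\lambda4I,\qquad \|a_j-e_j\|_2^2\le G_{jj}/(4\lambda).$$

By Markov's inequality, at least $\gamma m/2$ indices have $G_{jj}\le1+\gamma$. All of them satisfy parts 1 and 2. For such an index,
$$\sum_lR_{jl}^2=(R^2)_{jj}\le\lambda R_{jj}/4\le\lambda/2 .$$
So at most $\Lambda^{12}/2$ indices $l$ have $|R_{jl}|>\Lambda^{-2}$. Greedy selection now yields at least $\gamma m/(\Lambda^{12}+2)\ge m/\Lambda^{13}$ indices that also satisfy part 3. ∎

*Proof of Theorem 4.5.* Suppose that, along a subsequence, a protocol $(\eta,\beta)$-covers with $\eta=(1-3\gamma)\sigma(A_L+B)$. If $B\le\gamma A_L$ infinitely often, this contradicts Theorem 4.4. So we may assume that $B\ge\gamma A_L$, and hence $B^2=\Theta(\Lambda)$. Set
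$$m=\Big\lceil\frac1{(1-2\gamma)\sigma(A_L+B)}\Big\rceil,\qquad\mu=\frac1m,\qquad\Delta=\frac{\mu B}{A_L+B}.$$
Then $\mu\to0$, and
$$\Delta\le(1-2\gamma)\sigma B,\qquad\mu-\Delta\le(1-2\gamma)\sigma A_L,\qquad \mu-\Delta=\Omega(\mu).\tag3$$
All $o(1)$ terms below are uniform in $V$ and the public coins.

**A linear family of inputs.** Fix $V$ and the public coins, and let $Q_i$ be the randomizer of user $i$. Put $\bar Q_i=\frac1m\sum_jQ_i(\cdot\mid V_j)$. For $a\in\mathbb R^m$, define the following function on the support of $\bar Q_i$:
$$x_i[a]=\sum_ja(j)\Big(\frac{Q_i(\cdot\mid V_j)}{\bar Q_i}-1\Big).$$
It has mean zero under $\bar Q_i$, and it vanishes when $a$ is a constant vector. Define the matrix $G$ by
$$a^\top Ga'=\sum_i\mathbb E_{\bar Q_i}\big[x_i[a]\,x_i[a']\big].$$
Lemma 4.2, applied to each possible report, gives $|x_i[a]|\le b\|a\|_1$ and $\operatorname{tr}G\le mn\kappa=m\sigma^{-2}$. Take $J$ and $(a_j)$ from Lemma 4.6. They depend only on $V$ and the public coins.

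For $\theta\in\mathbb R^m$, let $\bar\theta$ be the average of its entries, and put $\pi_\theta(j)=\mu+\theta_j-\bar\theta$. Call $\theta$ *admissible* if $\pi_\theta\ge0$ and $\|\theta\|_1\le2\Lambda^{-2}+2\mu$. On data drawn from $\pi_\theta$, the reports have law
$$P_\theta=\prod_i(1+x_i[\theta])\,\bar Q_i .$$

**Claim 4.7.** Let $\theta,\theta'$ be admissible, let $X^2=\Theta(\Lambda)$, and suppose that $(\theta'-\theta)^\top G(\theta'-\theta)\le(1-2\gamma)X^2$. Then
$$P_{\theta'}\big[P_{\theta'}/P_\theta>e^{(1-\gamma)X^2/2}\big]=o(1).$$

To prove the claim, put $y_i=x_i[\theta'-\theta]/(1+x_i[\theta])$. The log-likelihood ratio is $\sum_i\ln(1+y_i)$. By admissibility, $x_i[\theta]$ and $y_i$ are uniformly $o(1)$. Also $\mathbb E_{P_\theta}y_i=0$. So the mean of the log-likelihood ratio under $P_{\theta'}$ is
$$\sum_i\mathbb E_{P_\theta}\big[(1+y_i)\ln(1+y_i)-y_i\big]\le\frac{1+o(1)}2\sum_i\mathbb E_{P_\theta}y_i^2\le\frac{1+o(1)}2(1-2\gamma)X^2 .$$
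Its variance is $O(\sum_i\mathbb E_{P_\theta}y_i^2)=O(X^2)$. Chebyshev's inequality proves the claim.

**The prior.** For $c\in\{1,2\}$, let $\Theta_c=\{\theta:\|\theta\|_\infty\le c\mu\Lambda^{-2}\}$. For $\theta\in\Theta_2$, put
$$\nu_j(\theta)=\frac{\mu+\theta_j-\bar\theta}{1-\mu}=(1+o(1))\mu .$$
The vector $\theta-se_j$ is admissible for $0\le s\le\nu_j(\theta)$, a range that includes $s=\Delta$. At $s=\nu_j(\theta)$, the index $j$ has probability zero.

Draw $\theta\sim\mathcal N(0,\mu^2\Lambda^{-6}I)$, independently of $V$ and the public coins. Then $\Pr[\theta\notin\Theta_1]\le2me^{-\Lambda^2/2}=o(1)$.

For $j\in J$, write
$$\theta-\Delta a_j=\theta^{(j)}-\Delta e_j,\qquad\text{where }\theta^{(j)}=\theta-\Delta(a_j-e_j).$$
The shift from $\theta$ to $\theta^{(j)}$ has Euclidean norm at most $\mu\Lambda^{-4}$. This has two consequences.

- If $\theta\in\Theta_1$, then $\theta^{(j)}\in\Theta_2$. In particular, $\theta-\Delta a_j$ is admissible.
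- Given $V$ and the public coins, the Gaussian laws of $\theta$ and $\theta^{(j)}$ are within total variation distance $1/\Lambda$.

**Step 1: a lightened item is missed.** We show that
$$\mathbb E\Big[\mathbf 1[\theta\in\Theta_1]\;\frac1N\sum_{j\in J}P_{\theta-\Delta a_j}[V_j\in\mathcal L]\Big]=o(1).\tag4$$
By the two consequences above, the left side is at most
$$\frac1\Lambda+\mathbb E\Big[\mathbf 1[\theta\in\Theta_2]\;\frac1N\sum_{j\in J}P_{\theta-\Delta e_j}[V_j\in\mathcal L]\Big].$$
For $\theta\in\Theta_2$ and $j\in J$, (3) and Lemma 4.6 give
$$(\nu_j(\theta)-\Delta)^2G_{jj}\le(1+o(1))(1-2\gamma)^2(1+\gamma)A_L^2\le(1-2\gamma)A_L^2 .$$
Claim 4.7 with $X=A_L$ then yields
$$P_{\theta-\Delta e_j}[V_j\in\mathcal L]\le o(1)+(d/L)^{1-\gamma}\,P_{\theta-\nu_j(\theta)e_j}[V_j\in\mathcal L].$$

Extend the sum of the last terms from $j\in J$ to all $j\in[m]$. Under $P_{\theta-\nu_j(\theta)e_j}$, no user draws the index $j$, and the probabilities of the other indices depend only on $\theta$. So $\mathcal L$ is independent of $V_j$, and each of these probabilities has expectation at most $L/d$. The left side of (4) is therefore at most
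$$o(1)+\frac mN\Big(\frac Ld\Big)^\gamma\le o(1)+\Lambda^{13}\Big(\frac Ld\Big)^\gamma=o(1).$$

**Step 2: the likelihood ratios are nearly uncorrelated.** For $\theta\in\Theta_1$ and $j\in J$, let
$$W_j=\frac{P_{\theta-\Delta a_j}}{P_\theta}=\prod_i\Big(1-\frac{\Delta\,x_i[a_j]}{1+x_i[\theta]}\Big).$$
Here $|x_i[\theta]|\le b\Lambda^{-2}$. For distinct $j,l\in J$, the Cauchy–Schwarz inequality and Lemma 4.6 give
$$\mathbb E_{P_\theta}[W_jW_l]=\prod_i\Big(1+\Delta^2\,\mathbb E_{\bar Q_i}\frac{x_i[a_j]\,x_i[a_l]}{1+x_i[\theta]}\Big)\le\exp\Big(\Delta^2\big(a_j^\top Ga_l+O(\Lambda^{-2}\sigma^{-2})\big)\Big)=1+o(1).\tag5$$
The last step uses $\Delta^2\sigma^{-2}=O(\Lambda)$.

Moreover, $\Delta^2a_j^\top Ga_j\le(1-2\gamma)B^2$. Put $W_{\max}=e^{(1-\gamma)B^2/2}=(k/\beta)^{1-\gamma}$. Claim 4.7 with $X=B$ gives
$$P_{\theta-\Delta a_j}[W_j>W_{\max}]=o(1).\tag6$$

**Step 3: some item is missed too often.** Draw $V$, the public coins and $\theta$. If $\theta\notin\Theta_1$, set $Y=0$. Otherwise run the protocol on data drawn from $\pi_\theta$, and set
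$$Y=\frac1N\sum_{j\in J}W_j\,\mathbf 1[W_j\le W_{\max},\ V_j\notin\mathcal L].$$
Changing measure in each term and applying (4) and (6), we get $\mathbb EY=1-o(1)$. By (5) and $\mathbb E_{P_\theta}W_j=1$,
$$\mathbb EY^2\le1+o(1)+W_{\max}/N .$$
Since $N\ge k/\Lambda^{14}$ and $B^2=\Theta(\Lambda)$,
$$W_{\max}/N\le\beta^{-1}\Lambda^{14}e^{-\gamma B^2/2}=o(1/\beta).$$

If $Y>0$, then $\theta\in\Theta_1$ and some $V_j$ is missed. For $\theta\in\Theta_1$, every index has probability $(1\pm o(1))\mu\ge(1+\Omega(1))\eta$. So Lemma 4.1 gives $\Pr[Y>0]\le(1+o(1))\beta$. By the Cauchy–Schwarz inequality,
$$1-o(1)=(\mathbb EY)^2\le\Pr[Y>0]\cdot\mathbb EY^2\le\beta+o(1).$$
This contradicts $\beta\le1/2$. ∎

### 4.4 Frequency Oracles

Thresholding turns a frequency oracle into a succinct histogram and doubles the error. On large universes this loss is unavoidable.

**Corollary 4.8.** In the standard regime with $\ln(n/\beta)=o(\ln d)$, the optimal error of an $\epsilon$-LDP frequency oracle is $(\frac12+o(1))\sigma\sqrt{2\ln d}$, with or without interaction.

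*Proof.* For the upper bound, run Algorithm 4 and answer $(\eta_0+2\alpha)/2$ on every unlisted item. Theorem 3.2 bounds the error by $\eta_0/2+\alpha$. Now let $\gamma\to0$ slowly.

For the lower bound, take an oracle with error $(\eta,\beta)$. When the oracle is accurate, the set $\{v:\hat f(v)>\eta\}$ contains only items held by some user, and it contains every item with $f(v)>2\eta$. Truncating this set to $n$ items gives a protocol that $(2\eta,\beta)$-covers. Apply Theorem 4.4 with $L=n$. ∎

## References

[2] R. Bassily, K. Nissim, U. Stemmer, A. Thakurta. Practical locally private heavy hitters. *JMLR* 21, 2020.

[3] R. Bassily, A. Smith. Local, private, efficient protocols for succinct histograms. *STOC*, 2015.

[4] R. Bhatia, C. Davis. A better bound on the variance. *American Mathematical Monthly* 107, 2000.

[5] M. Bun, J. Nelson, U. Stemmer. Heavy hitters and the structure of local privacy. *PODS*, 2018; *ACM Transactions on Algorithms* 15(4), 2019. arXiv:1711.04740.

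[6] C. Butucea, A. Dubois, A. Saumard. Phase transitions for support recovery under local differential privacy. arXiv:2011.14881.

[7] C. Butucea, M. Ndaoud, N. Stepanova, A. Tsybakov. Variable selection with Hamming loss. *Annals of Statistics* 46, 2018.

[8] C. Canonne, A. Gentle. Locally private histograms in all privacy regimes. arXiv:2408.04888.

[9] J. Duchi, R. Rogers. Lower bounds for locally private estimation via communication complexity. *COLT*, 2019.

[10] V. Feldman, J. Nelson, H. Nguyen, K. Talwar. Private frequency estimation via projective geometry. *ICML*, 2022.

[11] G. D. Forney. *Concatenated Codes*. MIT Press, 1966.

[12] B. Ghazi, N. Golowich, R. Kumar, R. Pagh, A. Velingker. On the power of multiple anonymous messages. arXiv:1908.11358.

[13] P. Hall, J. Jin. Innovated higher criticism for detecting sparse signals in correlated noise. *Annals of Statistics* 38, 2010.

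[14] M. Joseph, J. Mao, S. Neel, A. Roth. The role of interactivity in local differential privacy. *FOCS*, 2019.

[15] H.-P. Liu, H. Mahdavifar. A locally differential private coding-assisted succinct histogram protocol. arXiv:2506.17767.

[16] M. Pan. Strict optimality of frequency and distribution estimation under local differential privacy. arXiv:2603.11523.

[17] T. Wang, J. Blocki, N. Li, S. Jha. Locally differentially private protocols for frequency estimation. *USENIX Security*, 2017.

[18] H. Wu, A. Wirth. Asymptotically optimal locally private heavy hitters via parameterized sketches. *AISTATS*, 2022.

[19] M. Ye, A. Barg. Optimal locally private estimation under $\ell_p$ loss for $1\le p\le2$. *Electronic Journal of Statistics* 13, 2019.
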